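# Sharp Asymptotics for the Computation–Communication Tradeoff of Linear Gradient Codes with Partial Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient coding with partial recovery, each of $n$ workers sends $m$ linear combinations of its partial gradients. Whichever $s$ workers straggle, the master must obtain the exact gradient sum over all but an $\varepsilon$ fraction of the data. Sarmasarkar, Lalitha and Karamchandani asked whether computation must be traded against communication when the number of data subsets is unrestricted. We determine this tradeoff for linear schemes, including the leading constant, in two regimes with $s/n\to p\in(0,1)$ and $\varepsilon\to0$. If $m\varepsilon\ln(1/\varepsilon)\to0$ and $\varepsilon mn\to\infty$, the least possible replication of the data is
$$(1+o(1))\,\frac{\ln\frac1{1-p}}{(1-p)\,m\,\varepsilon}.$$
If $m\varepsilon\ln(1/\varepsilon)\to\infty$ and $\ln(1/\varepsilon)=o(n)$, it is $(1+o(1))\ln(1/\varepsilon)/\ln(1/p)$. The main work is the converse in the first regime, which allows any number of data subsets and any real coefficients. It combines submodularity of rank with Bourgain's sharp threshold theorem.

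## I. Introduction

A synchronous distributed learning algorithm waits in every iteration for its slowest workers, called stragglers. Redundancy removes this dependence: several workers process each part of the data, and the master decodes from those who answer first. The designer pays in extra computation and possibly in extra messages. This paper determines how the two costs are related when a constant fraction of the workers may straggle and a small fraction of the data may be left out.

### A. Gradient Coding

Tandon et al. [2] showed that recovering the full gradient despite any $s$ stragglers requires replicating the data $s+1$ times. One message per worker is enough to attain this bound, so further messages bring no benefit. Raviv et al. [3] gave constructions from cyclic MDS codes. Ye and Abbe [4] shortened the messages by coding across the coordinates of the gradient.

### B. Approximate Gradient Coding

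Far less replication is needed if an $\ell_2$ error in the coefficients of the sum is acceptable [3], [5]–[8]. Partial recovery is a stricter requirement, since every coefficient must be $0$ or $1$. Schemes with this goal appear in [9], [10].

The worst-case problem was formulated by Sarmasarkar, Lalitha and Karamchandani [1], whose paper is the closest to ours. They proved a lower bound on the computation load and attained it with a number of messages that grows with $n$. They also gave cyclic schemes with one or two messages, whose replication is linear in $n$ in our setting. Their tradeoff results concern schemes with exactly $n$ data subsets. They left open whether there is a tradeoff in general, and asked for general lower bounds on communication.

The worst-case converses in [1], [3], [8] count the data subsets left with too few holders. With $n$ data subsets, the count in [3] shows that the replication is at least about $p/\varepsilon$. This bound weakens as the number of subsets grows, and such a count does not see how many linear combinations a worker sends.

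### C. Our Contributions

Let $l$ be the largest fraction of the data held by a worker, and call $nl$ the replication. All results concern linear schemes with $s/n\to p\in(0,1)$ and $\varepsilon=1-\alpha\to0$, where $\alpha$ is the fraction to be recovered. Put $q=1-p$ and $\Lambda=\ln(1/q)$.

(a) If $\varepsilon mn\to\infty$, every scheme has $nl\ge(1-o(1))\Lambda/(qm\varepsilon)$, whatever its number of data subsets (Theorem 1). This is also a lower bound on $m$ for a given computation load.

(b) This bound is attained when $m\varepsilon\ln(1/\varepsilon)\to0$, with at most $m(n-s)$ data subsets (Theorem 2).

(c) When $m\varepsilon\ln(1/\varepsilon)\to\infty$ and $\ln(1/\varepsilon)=o(n)$, the lower bound of [1] is attained asymptotically (Theorem 3). Thus extra messages stop helping at the scale $m\asymp 1/(\varepsilon\ln(1/\varepsilon))$.

(d) With one message per worker and at the parameters of projective planes, the loss of any partial-recovery scheme exceeds the achievable squared $\ell_2$ error by a factor of at least $(1-o(1))\Lambda/p$. This factor is unbounded as $p\to1$ (Remark 5).

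| Result | Communication load | Replication $nl$ | Constraint |
|---|---|---|---|
| [1], lower bound | any | $\ge(1-o(1))\frac{\ln(1/\varepsilon)}{\ln(1/p)}$ | $\ln(1/\varepsilon)=o(n)$ |
| [1], combinatorial | $\binom{n-1}{y-1}$ | $y$ | $\binom sy\le\varepsilon\binom ny$ |
| [1], cyclic | $1$ or $2$ | $s+1+\lceil\alpha n\rceil-n$ | arithmetic conditions |
| Theorems 1 and 2 (optimal) | $m\varepsilon\ln\frac1\varepsilon\to0$ | $\sim\frac{\Lambda}{qm\varepsilon}$ | $\varepsilon mn\to\infty$ |
| Theorem 3 (optimal) | $m\varepsilon\ln\frac1\varepsilon\to\infty$ | $\sim\frac{\ln(1/\varepsilon)}{\ln(1/p)}$ | $\ln(1/\varepsilon)=o(n)$ |

*Table I. Computation and communication loads.*

The constructions use standard ingredients: random dispersers [11], and generic coefficients analysed through matchings [12]. The converse uses spectral sparsification [15], a form of the area theorem for erasures [13], and Bourgain's theorem [16]. The area theorem and sharp thresholds were combined for a different purpose in [14]. The new step is the construction of the straggler set in Sections III-C to III-E.

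## II. Problem Formulation

We use the model of [1]. The data is split into $k$ equal subsets $D_1,\dots,D_k$ with partial gradients $g_1,\dots,g_k$. Worker $i\in[n]$ sends the $m$ combinations given by the rows of a matrix $A^i\in\mathbb R^{m\times k}$. Let $V_i$ be the row space of $A^i$. Worker $i$ *holds* $D_j$ if column $j$ of $A^i$ is nonzero.

**Definition II.1.** The matrices $A^i$ form an *$(n,k,m,l)$ gradient coding (GC) scheme* if each worker holds at most $lk$ subsets. Here $m$ is the communication load and $l$ is the computation load.

**Definition II.2.** The scheme is *$(\alpha,s)$-feasible* if, for every $S\subseteq[n]$ with $|S|\le s$, the space $\sum_{i\notin S}V_i$ contains a vector in $\{0,1\}^k$ with at least $\alpha k$ ones.

Let $l^*$ be the infimum of $l$ over feasible schemes with given $n,s,m,\alpha$ and arbitrary $k$. For $B\subseteq[k]$, let $\Gamma(B)$ be the set of workers holding some $D_j$ with $j\in B$, and put $y_j=|\Gamma(\{j\})|$. Limits are taken along sequences with
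$$n\to\infty,\qquad s/n\to p\in(0,1),\qquad 0<\varepsilon=1-\alpha\to0. \tag{1}$$
The integer $m\ge1$ may vary along the sequence.

## III. Lower Bound on the Computation Load

**Theorem 1.** *Assume (1) and $\varepsilon mn\to\infty$. Every sequence of $(\alpha,s)$-feasible $(n,k,m,l)$ GC schemes, with $k$ arbitrary, satisfies*
$$nl\ge(1-o(1))\frac{\Lambda}{qm\varepsilon}.$$

We first explain the plan. With $s$ stragglers, an adversary can remove all holders of about $t=\Lambda/l$ random data subsets, the *targets*. The remaining messages span a space of dimension at most about $qmn$. If the targets were independent of that space, dropping them from the sum would force a loss of at least about $t/(qmn)$, which is the theorem.

The difficulty is that the targets determine the space, and a scheme might use this dependence to make the losses caused by different targets overlap. We prevent this by choosing targets for which a few extra stragglers reproduce the effect of an independent straggler set. That choice alters the distribution of the stragglers. A submodular potential shows that, after the alteration has been repeated boundedly many times, one more repetition is harmless.

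The three claims below are proved in the appendices. We also use the Mecke formula and the Harris and Poincaré inequalities for Poisson processes [18].

### A. Reduction and notation

**Claim 1.** *For $0<\zeta<1/10$ there is $\kappa=\kappa(\zeta)$ with the following property. Every $(1-\varepsilon,s)$-feasible $(n,k,m,l)$ scheme yields a $(1-(1+6\zeta)\varepsilon,s)$-feasible scheme with the same $n,m$ and with between $mn$ and $\kappa mn$ data subsets. In the new scheme the $y_j$ have average at most $(1+6\zeta)nl$ and maximum at most $\kappa nl$.*

Suppose that Theorem 1 fails along a subsequence. Apply Claim 1 with $\zeta$ small and rename the parameters. We obtain constants $c\in(0,1)$ and $\kappa$, and $(1-\varepsilon,s)$-feasible schemes with
$$mn\le k\le\kappa mn,\quad \frac1k\sum_jy_j\le nl,\quad \max_jy_j\le\kappa nl,\quad l\varepsilon qmn=(1-c)\Lambda. \tag{2}$$
From now on $l$ is just a number satisfying (2), enlarged if necessary to give the equality. We derive a contradiction, assuming throughout that $n$ is large.

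We fix small constants $\eta,\gamma,\xi$, in this order, with $1/\eta$ and $1/\gamma$ integers. Define $p_0$, $t$ and $\lambda$ by
$$1-e^{-lt}=p_0=p-(\Lambda+3)\eta,\qquad \lambda=\frac{\varepsilon k}{t}=\frac{(1-c)\Lambda}{lt}\cdot\frac{k}{qmn}.$$
Then $lt\le\Lambda$, and $lt\to\Lambda$ as $\eta\to0$. The number $\lambda$ stays in a fixed compact subinterval of $(0,\infty)$, so $t\to\infty$. Choose $\eta$ to satisfy the first inequality below, and then $\gamma$ to satisfy the second:
$$\big(q+(3\Lambda+5)\eta\big)\frac{mn}{k}\ \le\ \frac{1-c/2}{\lambda}\ <\ \int_0^{1-5\gamma}\frac{(1-x-5\gamma)^\lambda-\gamma}{1-x}\,dx. \tag{3}$$
The second choice is possible because the integral tends to $1/\lambda$ as $\gamma\to0$, uniformly on that interval. The constant $\xi$ depends only on $p,c,\kappa,\eta,\gamma$ and is specified at the end.

For $S\subseteq[n]$, put $V(S)=\mathbb R\mathbf 1+\sum_{i\notin S}V_i$. For $X\subseteq[k]$, let $\operatorname{rk}(S,X)$ be the dimension of the restriction of $V(S)$ to the coordinates in $X$. Let
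$$\operatorname{cl}(S,X)=\{j:\ \text{every }v\in V(S)\text{ that vanishes on }X\text{ vanishes at }j\}.$$
For fixed $S$ these are the rank and closure of a matroid on $[k]$. The closure increases with both $S$ and $X$.

Give the elements $j\in[k]$ independent uniform *labels* $U_j\in[0,1]$, and put $X_x=\{j:U_j\le x\}$.

**Claim 2.** *Fix $S$. In (ii) and (iii), let $0\le x\le1-\gamma$.*

*(i)* $\displaystyle\int_0^1\frac{\mathbb E|[k]\setminus\operatorname{cl}(S,X_x)|}{1-x}\,dx=\dim V(S).$

*(ii) If $Y\subseteq[k]$ is determined by $(X_{x'})_{x'\le x}$, then*
$$\mathbb E|Y\setminus\operatorname{cl}(S,X_{x+\gamma})|\le\gamma^{-1}\,\mathbb E[\operatorname{rk}(S,X_x\cup Y)-\operatorname{rk}(S,X_x)].$$

*(iii) Uniformly in $S$ and $x$,*
$$\mathbb E\max_{|Z|\le\varepsilon k}|\operatorname{cl}(S,X_x)\setminus\operatorname{cl}(S,X_{x+\gamma}\setminus Z)|=o(k).$$

### B. Random targets

A *sampler* is a pair $(L,f)$, where $L$ is a positive integer and $f:[k]\to[0,\infty)$ is a random function with
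$$\mathbb Ef(j)=1\ \text{ for all }j,\qquad \mathbb E\Big(\frac1k\sum_jf(j)\Big)^2\le2.$$
In every sampler we use, $L$ and $f$ are bounded by constants independent of $n$.

A *batch* is a random multiset in $[k]$. To generate it, draw $f$ and then give the elements $j$ independent Poisson multiplicities with means $tf(j)/(Lk)$. Its size has mean $t/L$ and second moment at most $3(t/L)^2$.

Let $\mathcal G_\tau$ be a family of $\operatorname{Poisson}(\tau L)$ independent batches. A set function applied to a family means that function applied to its union. Different families are independent of each other and of the labels, unless stated otherwise. Each $j$ has expected multiplicity $\tau t/k$ in $\mathcal G_\tau$, so
$$\mathbb E|\Gamma(\mathcal G_\tau)|\le\tau tnl\le\tau\Lambda n. \tag{4}$$

To use up spare stragglers, put $S_u=\{1,\dots,\lfloor u\eta n\rfloor\}$ for $u=0,1,\dots,1/\eta$.

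**Lemma 1.** *For every sampler there are $u$ and $x\in\{\gamma,2\gamma,\dots,1-5\gamma\}$ such that $\mathbb E|S_u\cup\Gamma(\mathcal G_1)|\le p_0n$ and*
$$\rho:=\frac1k\,\mathbb E\big|[k]\setminus\operatorname{cl}(S_u\cup\Gamma(\mathcal G_{1-2\eta}),X_x)\big|<(1-x-4\gamma)^\lambda-\gamma. \tag{5}$$

*Proof.* By Jensen's inequality, a worker holding $l_ik$ subsets lies outside $\Gamma(\mathcal G_1)$ with probability at least $e^{-tl_i}$. The $l_i$ have average at most $l$, so $\mathbb E|\Gamma(\mathcal G_1)|\le p_0n$.

Take the largest $u$ with $\mathbb E|S_u\cup\Gamma(\mathcal G_1)|\le p_0n$. This expectation is then at least $(p_0-\eta)n-1$. By (4),
$$\mathbb E\dim V(S_u\cup\Gamma(\mathcal G_{1-2\eta}))\le\big(q+(3\Lambda+5)\eta\big)mn.$$
The left side of (5) is nonincreasing in $x$. If (5) failed at every grid point, the left side would be at least $(1-x-5\gamma)^\lambda-\gamma$ throughout $[0,1-5\gamma]$. Claim 2(i) would then contradict (3). ∎

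Given a sampler, fix such a pair $(u,x)$. Write $X^i=X_{x+i\gamma}$ for $0\le i\le4$. For a family $\mathcal G$, abbreviate $\operatorname{cl}(S_u\cup\Gamma(\mathcal G),X)$ to $\operatorname{cl}(\mathcal G,X)$.

### C. Refining a sampler

The next claim says that a bounded number of batches can stand in for an independent family.

**Claim 3.** *There are positive integers $r,K$, depending only on $\eta,\gamma,\xi$, with the following property. Take any sampler and any $x'\in[\gamma,1-2\gamma]$. Let $F(\mathcal G,X)\in\{0,1\}$ be a nondecreasing function of $X$ and of the union of $\mathcal G$. Call a fixed family $J$ of at most $r$ batches a booster if*
$$\mathbb P\big(F(\mathcal G_{1-2\eta},X_{x'})=1,\ F(J\cup\mathcal G_{1-\eta},X_{x'+\gamma})=0\big)\le\xi. \tag{6}$$
*Then $\mathcal G_K$ contains a booster with probability at least $1-\xi$.*

For each $j$, apply the claim to $F=\mathbf 1\{j\in\operatorname{cl}(\mathcal G,X)\}$ with $x'=x+\gamma$. Draw a *reservoir* $\mathcal R\sim\mathcal G_K$, and attach independent uniform tags in $[0,1]$ to its batches. Let $J_j\subseteq\mathcal R$ be the booster for $j$ with the least sum of tags, or $J_j=\emptyset$ if there is none. Then
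$$\mathbb P\big(j\in\operatorname{cl}(\mathcal G_{1-2\eta},X^1)\setminus\operatorname{cl}(J_j\cup\mathcal G_{1-\eta},X^2)\big)\le2\xi. \tag{7}$$

Suppose $L=NL'$ with $N,L'$ integers. Put $\sigma=\xi/(2KL')$ and $\delta=\sigma^r/(2r)$. Call a batch of $\mathcal R$ *heavy* if it belongs to $J_j$ for more than $\delta k$ values of $j$, and *light* otherwise. There are at most $r/\delta$ heavy batches.

Form the *escort* $\mathcal H\subseteq\mathcal R$ by keeping every heavy batch, and each light batch independently with probability $\sigma$. With fresh independent copies $f_1,\dots,f_N$ of $f$, define
$$w(j)=\frac{\mathbf 1\{J_j\subseteq\mathcal H\}}{\mathbb P(J_j\subseteq\mathcal H\mid\mathcal R)},\qquad f'(j)=w(j)\,\frac{f_1(j)+\dots+f_N(j)}N.$$
We call $(L',f')$ the *refinement* of $(L,f)$ and write $\mathcal G'_\tau$ for its families. Each refined batch is generated with its own reservoir and escort. The escort is not part of the batch, but it contains $J_j$ for every $j$ in the batch.

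**Lemma 2.** *There is $N_0(L')$, depending also on $\eta,\gamma,\xi$, such that the following hold for $N\ge N_0(L')$.*

*(i) The pair $(L',f')$ is a sampler, and $\mathbb E[f'(j)\mid\mathcal R]=1$.*

*(ii) The batches of $\mathcal H$ have expected total size at most $\xi t/L'$.*

*(iii) For every nondecreasing submodular function $\psi$ on subsets of $[k]$ and every $\tau$, we have $\mathbb E\psi(\mathcal G'_\tau)\le\mathbb E\psi(\mathcal G_\tau)$.*

*Proof.* (i) The conditional mean is immediate, and $w\le\sigma^{-r}$. The quantity $\mathbb E[w(j)w(j')\mid\mathcal R]$ is at most $\sigma^{-r}$. It equals $1$ unless $J_j$ and $J_{j'}$ share a light batch, which for each $j$ happens for at most $r\delta k$ values of $j'$. Hence
$$\mathbb E\Big(\frac1k\sum_jf'(j)\Big)^2\le\frac1{k^2}\sum_{j,j'}\mathbb E[w(j)w(j')]\Big(1+\frac{\mathbb E[f(j)f(j')]}N\Big)\le1+r\delta\sigma^{-r}+\frac{2\sigma^{-r}}N.$$
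This is at most $2$ when $N\ge4\sigma^{-r}$.

(ii) The light batches contribute at most $\sigma Kt=\xi t/(2L')$. By Cauchy–Schwarz, the heavy ones contribute at most
$$\Big(\frac r\delta\,\mathbb E\sum_{A\in\mathcal R}|A|^2\Big)^{1/2}\le t\Big(\frac{3rK}{\delta NL'}\Big)^{1/2}.$$
This is at most $\xi t/(2L')$ for large $N$.

(iii) Consider a Poisson multiset with intensity $\nu_0+a\nu_1$, where $\nu_0,\nu_1\ge0$. The expectation of $\psi$ is concave in $a\ge0$, because its second derivative is a nonnegative combination of second differences of $\psi$.

Given $\mathcal R$, we have $w(j)=\prod_A(b_A/\sigma)$. The product is over the light $A\in J_j$, and the $b_A$ are independent Bernoulli$(\sigma)$ variables. Conditionally on all the other variables, Jensen's inequality shows that replacing one factor $b_A/\sigma$ by $1$ does not decrease $\mathbb E\psi$. Do this for every factor in every refined batch. Each refined batch becomes a union of $N$ independent original batches.

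Let $g(a)$ be the expectation of $\psi$ on $a$ original batches, interpolated linearly between integers. It is concave by submodularity. For independent $\operatorname{Poisson}(\tau L')$ variables $M_1,\dots,M_N$, we conclude that
$$\mathbb E\psi(\mathcal G'_\tau)\le\mathbb Eg(NM_1)\le\mathbb Eg(M_1+\dots+M_N)=\mathbb E\psi(\mathcal G_\tau).\qquad∎$$

### D. A refinement that preserves boosters

The function $S\mapsto m|S|+\operatorname{rk}(S,X)$ is submodular. It is nondecreasing because removing a worker lowers the rank by at most $m$. Therefore
$$\phi_{u,X}(T)=m|S_u\cup\Gamma(T)|+\operatorname{rk}(S_u\cup\Gamma(T),X)$$
is a nondecreasing submodular function of $T\subseteq[k]$, with values in $[0,mn+1]$.

Define the *potential* of a sampler as the sum of $\mathbb E\phi_{u,X_x}(\mathcal G_1)$ over all $u\in\{0,\dots,1/\eta\}$ and all $x\in\{0,\gamma,\dots,1\}$. It lies in $[0,8k/(\eta\gamma)]$. By Lemma 2(iii), refinement does not increase any of its terms.

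Put
$$\pi=\frac\eta K,\qquad \Delta=\frac{\xi\pi^r}{r+1},\qquad M=\Big\lceil\frac8{\eta\gamma\Delta}\Big\rceil.$$
Set $L_M=\lceil1/\xi\rceil$ and $L_{i-1}=N_0(L_i)L_i$. Start from the sampler with $L=L_0$ and $f\equiv1$, and refine $M$ times. At each step use the pair $(u,x)$ that Lemma 1 gives for the current sampler. At some step the potential falls by at most $\Delta k$.

Fix that step for the rest of the proof. It has a sampler $(L,f)$, a pair $(u,x)$ and a refinement $(L',f')$, with $L\ge L'\ge1/\xi$ and
$$\mathbb E\phi_{u,X^2}(\mathcal G'_1)\ge\mathbb E\phi_{u,X^2}(\mathcal G_1)-\Delta k. \tag{8}$$
The boosters were chosen for the original sampler. We show that they also work for the refined one.

**Lemma 3.** *Let $\mathcal G^0\sim\mathcal G_{1-2\eta}$, $\mathcal P\sim\mathcal G_\eta$, $\mathcal G'\sim\mathcal G'_{1-\eta}$ and the reservoir $\mathcal R$ be independent. Put $Y=\operatorname{cl}(\mathcal G^0,X^1)$. Then*
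$$\sum_j\mathbb P\big(j\in Y\setminus\operatorname{cl}(J_j\cup\mathcal P\cup\mathcal G',X^3)\big)\le\frac{3\xi k}\gamma. \tag{9}$$

*Proof.* Form $\mathcal Q\subseteq\mathcal R$ by keeping each batch independently with probability $\pi$, so that $\mathcal Q\sim\mathcal G_\eta$. For $0\le i\le r$, put
$$Y_i=\{j\in Y:\ |J_j|=i,\ J_j\subseteq\mathcal Q\}.$$

Fix $j$ and condition on $J_j=J$. By the Mecke formula, $\mathcal R\setminus J$ is a Poisson family conditioned on a decreasing event, namely that it supplies no booster preferred to $J$. By Harris's inequality it is stochastically dominated by an unconditioned family.

The further event $J\subseteq\mathcal Q$ has probability $\pi^{|J|}$. Given this event, $\mathcal Q$ is stochastically dominated by $J\cup\mathcal P$. Since closures are increasing, the left side of (9) is at most
$$\sum_{i=0}^r\pi^{-i}\,\mathbb E|Y_i\setminus\operatorname{cl}(\mathcal Q\cup\mathcal G',X^3)|\ \le\ \frac1\gamma\sum_{i=0}^r\pi^{-i}\,\mathbb Eh_i(\mathcal G'). \tag{10}$$
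Here we used Claim 2(ii), and
$$h_i(\mathcal G)=\phi_{u,X^2\cup Y_i}(\mathcal Q\cup\mathcal G)-\phi_{u,X^2}(\mathcal Q\cup\mathcal G)$$
is the rank that $Y_i$ adds to $X^2$.

Compare $\mathcal G'$ with an independent $\mathcal G\sim\mathcal G_{1-\eta}$. Both are independent of $(\mathcal Q,X^2,Y_i)$. By Lemma 2(iii), the first term of $h_i$ has no larger expectation at $\mathcal G'$ than at $\mathcal G$. For the second term, apply Lemma 2(iii) to $\mathcal Q$ and then use (8):
$$\mathbb E\phi_{u,X^2}(\mathcal Q\cup\mathcal G')\ge\mathbb E\phi_{u,X^2}(\mathcal G'_1)\ge\mathbb E\phi_{u,X^2}(\mathcal Q\cup\mathcal G)-\Delta k.$$
Thus $\mathbb Eh_i(\mathcal G')\le\mathbb Eh_i(\mathcal G)+\Delta k$.

Finally, $h_i(\mathcal G)$ is at most the number of $j\in Y_i$ with $j\notin\operatorname{cl}(J_j\cup\mathcal G,X^2)$. Averaging over the choice of $\mathcal Q$ cancels the factor $\pi^{-i}$, so (7) gives $\sum_i\pi^{-i}\mathbb Eh_i(\mathcal G)\le2\xi k$. Also $\sum_i\pi^{-i}\Delta k\le\xi k$. Substituting in (10) proves (9). ∎

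### E. Proof of Theorem 1

**Step 1: The stragglers.** Draw $\mathcal G^0$ and $\mathcal P$ as in Lemma 3, and keep the notation $Y$. Independently, draw $1/\eta$ copies of $\mathcal G'_\eta$, called *blocks*.

Let $T_b$ be the multiset union of block $b$. Let $\nu_b(j)$ be the sum of $tf'(j)/(L'k)$ over its batches. Conditionally on everything else drawn so far, $T_b$ is Poisson with intensity $\nu_b$. Put $T=\sum_bT_b$ and $\nu=\sum_b\nu_b$, and count elements of $T$ with multiplicity. Then
$$\mathbb E\nu(j)=t/k,\qquad \mathbb E\max_j\nu(j)=O(t/k),\qquad \mathbb E|T|=t,\qquad \mathbb E|T|^2\le4t^2.$$

Let $\mathcal H^*$ be the union of the escorts of all these batches. Define
$$S=S_u\cup\Gamma(\mathcal P\cup\mathcal H^*\cup T),$$
and define $S^{(b)}\subseteq S$ in the same way with $T_b$ omitted.

By Lemma 1, Lemma 2(iii) and (4), the mean of $|S_u\cup\Gamma(\mathcal P\cup T)|$ is at most $(p-3\eta)n$. Adding a batch $A$ changes this quantity by at most $\kappa nl|A|$. The Poincaré inequality therefore bounds its variance by
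$$(\kappa nl)^2(3t^2/L+3t^2/L')\le6\kappa^2\Lambda^2\xi n^2.$$
Lemma 2(ii) gives $\mathbb E|\Gamma(\mathcal H^*)|\le\kappa\Lambda\xi n$. Since $s\ge(p-\eta)n$, the inequalities of Chebyshev and Markov give
$$\mathbb P(|S|>s)\le C\xi. \tag{11}$$
Here and below, $C$ denotes constants depending only on $p,c,\kappa,\eta,\gamma$.

If $|S|\le s$, let $Z$ be the zero set of the vector supplied by feasibility. Then
$$\mathbf 1_Z\in V(S),\qquad |Z|\le\varepsilon k,\qquad T\subseteq Z. \tag{12}$$
The inclusion holds because no surviving worker holds a target. If $|S|>s$, put $Z=\emptyset$. Note that $Z$ does not depend on the labels.

**Step 2: The escorts work.** Consider one batch in block $b$. If $f'(j)>0$ for this batch, then $J_j\subseteq\mathcal H^*$. The other blocks together form an independent copy of $\mathcal G'_{1-\eta}$, and $\mathbb E[f'(j)\mid\mathcal R]=1$. A block has $\eta L'$ batches on average, so Lemma 3 gives
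$$\mathbb E\,\nu_b\big(Y\setminus\operatorname{cl}(S^{(b)},X^3)\big)\le3\eta\xi t/\gamma.$$

Define
$$\tilde Y=\operatorname{cl}(\mathcal G^0,X^1\setminus Z)\subseteq Y,\qquad \tilde B_b=\tilde Y\setminus\operatorname{cl}(S^{(b)},X^4\setminus Z).$$
Condition on everything except the labels and apply Claim 2(iii). In expectation, $\operatorname{cl}(S^{(b)},X^4\setminus Z)$ misses $o(k)$ elements of $\operatorname{cl}(S^{(b)},X^3)$, and $\tilde Y$ misses $o(k)$ elements of $\operatorname{cl}(\mathcal G^0,X^0)$. These elements have expected $\nu$-measure $o(t)$. Since $\nu$ is independent of $(\mathcal G^0,X^0)$, we obtain
$$\mathbb E\nu_b(\tilde B_b)\le3\eta\xi t/\gamma+o(t),\qquad \mathbb E\nu([k]\setminus\tilde Y)\le\rho t+o(t). \tag{13}$$

**Step 3: A change of measure.** Form new labels $\tilde U$ by redrawing $U_j$ uniformly from $(x+4\gamma,1]$ for each $j\in Z$. This replaces each $X^i$ by $X^i\setminus Z$. Given all the randomness other than the labels, the law of $\tilde U$ has density at most $e^H$ with respect to that of $U$, where
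$$H=\varepsilon k\ln\frac1{1-x-4\gamma}=\lambda t\ln\frac1{1-x-4\gamma}\le Ct.$$

Let $g:[k]\to\mathbb R$ be bounded, and let it depend on the labels and on any of the other random variables except $T_b$. The exponential formula for Poisson variables gives
$$\mathbb E\exp\Big(\sum_{j\in T_b}g(j)-\sum_j\nu_b(j)(e^{g(j)}-1)\Big)=1.$$
Let $\tilde g$ be the same function evaluated at $\tilde U$. With $\tilde g$ in place of $g$, this expectation is at most $e^H$. By Jensen's inequality,
$$\mathbb E\sum_{j\in T_b}\tilde g(j)\le H+\mathbb E\sum_j\nu_b(j)(e^{\tilde g(j)}-1). \tag{14}$$
The same inequality holds for $(T,\nu)$ if $g$ depends only on $\mathcal G^0$ and the labels.

**Step 4: Few targets lie in $\tilde Y$.** Suppose $|S|\le s$. By (12), the vector $\mathbf 1_Z$ lies in $V(S^{(b)})$, vanishes on $X^4\setminus Z$, and equals $1$ on $T_b$. So no element of $T_b$ lies in $\operatorname{cl}(S^{(b)},X^4\setminus Z)$, and hence $T_b\cap\tilde Y\subseteq\tilde B_b$.

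In (14), take $g$ to be $\ln(1/\xi)$ times the indicator of $Y\setminus\operatorname{cl}(S^{(b)},X^4)$. Using (13), we get
$$\ln(1/\xi)\,\mathbb E|T_b\cap\tilde B_b|\le H+\xi^{-1}\mathbb E\nu_b(\tilde B_b)\le Ct+o(t).$$
By (11) and Cauchy–Schwarz, the event $|S|>s$ contributes at most $C\sqrt\xi\,t$ to $\mathbb E|T|$. Summing over the blocks gives
$$\mathbb E|T\cap\tilde Y|\le\frac{Ct}{\ln(1/\xi)}+o(t). \tag{15}$$

**Step 5: Conclusion.** Put $\beta=\gamma/2$. Apply (14) to $(T,\nu)$ with
$$e^{g(j)}=\frac{\mathbf 1\{j\notin Y\}+\beta}{\rho+\beta}.$$
By (13), the last term of (14) is at most $o(t)$. Also
$$\tilde g(j)\ge\ln\frac1{\rho+\beta}-\mathbf 1\{j\in\tilde Y\}\ln\frac1\beta.$$
Using (15) and dividing by $t$, we find
$$\ln\frac1{\rho+\beta}\le\lambda\ln\frac1{1-x-4\gamma}+\frac{C\ln(1/\beta)}{\ln(1/\xi)}+o(1).$$

The constant $C$ does not depend on $\xi$. We may therefore fix $\xi$ at the outset so that the middle term on the right is at most $\gamma/4$. For large $n$,
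$$\rho+\gamma/2\ge(1-x-4\gamma)^\lambda e^{-\gamma/2}\ge(1-x-4\gamma)^\lambda-\gamma/2.$$
This contradicts (5) and proves Theorem 1. ∎

## IV. $(\alpha,s)$-Feasible GC Schemes with Asymptotically Least Computation Load

**Theorem 2.** *Assume (1) and $m\varepsilon\ln(1/\varepsilon)\to0$. There are $(\alpha,s)$-feasible $(n,k,m,l)$ GC schemes with $k\le m(n-s)$ and $nl\le(1+o(1))\Lambda/(qm\varepsilon)$.*

**Theorem 3.** *Assume (1) and $m\varepsilon\ln(1/\varepsilon)\to\infty$. There are $(\alpha,s)$-feasible $(n,k,m,l)$ GC schemes with $k\le mn$ and $nl\le(1+o(1))\ln(1/\varepsilon)/\ln(1/p)$.*

Both follow from one condition on the assignment of data to workers.

**Lemma 4.** *Suppose an assignment satisfies*
$$|\Gamma(B)|\ge s+|B|/m\quad\text{whenever }|B|>\varepsilon k. \tag{16}$$
*Let each worker send $m$ combinations of its gradients, with independent standard Gaussian coefficients. With probability one, the scheme is $(\alpha,s)$-feasible.*

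*Proof.* Let $R$ be a set of at least $n-s$ surviving workers. Choose $B\subseteq[k]$ maximizing $|B|-m|\Gamma(B)\cap R|$, taking $B=\emptyset$ if the maximum is zero. By (16), $|B|\le\varepsilon k$.

Discard the workers in $\Gamma(B)$. The remaining messages involve only gradients outside $B$. For every $B'$ disjoint from $B$, maximality gives
$$|B'|\le m\,|(\Gamma(B')\cap R)\setminus\Gamma(B)|.$$
By Hall's theorem, the gradients outside $B$ can be matched to distinct remaining messages that contain them. The corresponding square determinant is a nonzero polynomial in the coefficients, so it is nonzero almost surely. The master therefore recovers every $g_j$ with $j\notin B$, and hence their sum. There are only finitely many sets $R$. ∎

*Proof of Theorem 2.* Fix a small $\zeta>0$. Put $k=\lfloor(1-\zeta)m(n-s)\rfloor$ and $d=\lceil(\Lambda+\zeta)/\varepsilon\rceil$. Each worker independently draws $d$ uniform data subsets, with replacement.

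A set $B$ of size $bk$ is missed by each worker independently, with probability at most $e^{-bd}$. Condition (16) holds for $B$ if at most $(n-s)\max(\zeta,1-b)$ workers miss it. Put $C_0=4/(\zeta q\Lambda)$.

First let $\varepsilon<b\le C_0\varepsilon$. The miss probability is at most $qe^{-\zeta}$, while $(q-o(1))n$ misses are allowed. By Hoeffding's inequality, each such set fails with probability $e^{-\Omega(n)}$. The number of these sets is $\exp(O(mn\varepsilon\ln(1/\varepsilon)))=e^{o(n)}$.

Now let $b>C_0\varepsilon$. A set fails with probability at most $2^ne^{-bd\zeta(n-s)}$. For large $n$, the quantity $bd\zeta(n-s)/2$ is at least $n$. It is also at least $2bk\ln(e/\varepsilon)$, because $d/(m\ln(1/\varepsilon))\to\infty$. There are at most $(e/\varepsilon)^{bk}$ sets of size $bk$. The total failure probability in this range is thus at most $(2/e)^n\sum_{i\ge1}e^{-i}$.

So (16) holds with probability tending to one. The replication is at most
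$$\frac{nd}k=(1+o(1))\frac{\Lambda+\zeta}{(1-\zeta)qm\varepsilon}.$$
Let $\zeta\to0$ slowly. ∎

*Proof of Theorem 3.* Fix a small $\zeta>0$, and put
$$p'=p+3\zeta,\qquad k=\lfloor\zeta mn\rfloor,\qquad y=\Big\lceil\frac{(1+\zeta)\ln(1/\varepsilon)}{\ln(1/p')}\Big\rceil.$$
Each data subset independently draws $y$ uniform workers, with replacement.

Let $a=\lfloor\varepsilon k\rfloor+1$. A fixed set of at most $p'n$ workers contains all the holders of some $a$ subsets with probability at most
$$\binom ka(p')^{ya}\le(e\varepsilon^\zeta)^a=e^{-\omega(n)}.$$
A union bound shows that, with probability tending to one, $|\Gamma(B)|>p'n$ whenever $|B|>\varepsilon k$.

The number of draws received by a worker is binomial with mean $ky/n\to\infty$. By the inequalities of Chebyshev and Markov, with probability tending to one at most $\zeta n$ workers receive more than $(1+\zeta)ky/n$ draws. Remove all data from those workers.

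Now $|\Gamma(B)|\ge(p+2\zeta)n\ge s+k/m$ whenever $|B|>\varepsilon k$. So (16) holds with $nl\le(1+\zeta)y$. Let $\zeta\to0$ slowly. ∎

**Corollary 4.** *Assume (1). Then*
$$nl^*\sim\begin{cases}\dfrac{\ln\frac1{1-p}}{(1-p)\,m\,\varepsilon}&\text{if } m\varepsilon\ln(1/\varepsilon)\to0\text{ and }\varepsilon mn\to\infty,\\[3mm] \dfrac{\ln(1/\varepsilon)}{\ln(1/p)}&\text{if } m\varepsilon\ln(1/\varepsilon)\to\infty\text{ and }\ln(1/\varepsilon)=o(n).\end{cases}$$

*Proof.* The first case is Theorems 1 and 2. For the second, [1, Theorem 1] states that every feasible scheme has $\binom sy/\binom ny\le\varepsilon$, where $y=\lceil nl\rceil$. By Theorem 3 we need only consider $y=O(\ln(1/\varepsilon))=o(n)$. The ratio is then at least $((s-y)/n)^y=(p-o(1))^y$, which gives the matching lower bound. ∎

A diagonal argument gives a version with fixed parameters. For fixed $p$ and $m$, both $\liminf_n\varepsilon nl^*$ and $\limsup_n\varepsilon nl^*$ tend to $\Lambda/(qm)$ as $\varepsilon\to0$. For example, if half the workers straggle and each sends one message, the optimal replication is asymptotically $(2\ln2)/\varepsilon$.

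**Remark 5.** Partial recovery can cost strictly more than $\ell_2$ approximation. Take the block-design code of [5] from a projective plane with $n=k=y^2-y+1$, in which each worker sends the sum of its $y$ gradients. Any two rows have inner product one. Hence, for any $s$ stragglers, a suitable multiple $v$ of the sum of the surviving rows satisfies
$$\frac1k\|v-\mathbf 1\|_2^2=1-\frac{y^2(n-s)}{n(n-s+y-1)}\sim\frac p{qy}.$$
For a $0/1$ vector, the left side is the fraction of data lost. By Theorem 1, a one-message partial-recovery scheme with the same replication loses at least $(1-o(1))\Lambda/(qy)$ in the worst case. The ratio $\Lambda/p$ exceeds $1$ for every $p\in(0,1)$.

## V. Discussion

The tradeoff that [1] found for schemes with $n$ data subsets persists for every number of subsets. In the first regime of Corollary 4, the optimal computation load is asymptotically inversely proportional to the communication load. The optimal schemes recover each retained gradient individually, so asking only for the sum saves nothing to first order.

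Several questions remain.

a) Corollary 4 does not cover the window $m\varepsilon\ln(1/\varepsilon)=\Theta(1)$, or the range $\varepsilon mn=O(1)$ next to exact recovery.

b) The proof of Theorem 1 gives no useful rate for its $o(1)$ term.

c) Our schemes are random, and we have not bounded the condition numbers of their decoding matrices.

d) Theorem 1 does not treat nonlinear messages, or coding across the coordinates of the gradient as in [4].

## Appendix A: Proof of Claim 1

We use the theorem of Batson, Spielman and Srivastava [15] in the following form. There is an absolute constant $C_1\ge1$ such that, for every subspace $W\subseteq\mathbb R^k$, there are weights $\omega_j\ge0$, at most $C_1\dim W/\zeta^2$ of them nonzero, with
$$\frac1k\sum_jv_j^2\le\sum_j\omega_jv_j^2\le\frac{1+\zeta}k\sum_jv_j^2\qquad\text{for all }v\in W.$$

Let $W$ be spanned by all the $V_i$, the vector $\mathbf 1$ and the vector $(\sqrt{y_j})_j$. Its dimension is at most $mn+2$. The total weight lies in $[1,1+\zeta]$, and $\sum_j\omega_jy_j\le(1+\zeta)nl$. The zero set of each recovered vector $v$ has weight at most $(1+\zeta)\varepsilon$, since $\mathbf 1-v\in W$.

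Delete the columns with $y_j>nl/\zeta$, which have total weight at most $\zeta(1+\zeta)$. Put $k_0=\lceil C_1(mn+2)/\zeta^3\rceil$. In every $A^i$, replace each remaining column $j$ by $\lfloor k_0\omega_j\rfloor$ copies. The new number of columns lies between $(1-3\zeta)k_0$ and $(1+\zeta)k_0$.

The old decoding coefficients still produce $0/1$ vectors, now with at most $(1+\zeta)\varepsilon k_0$ zeros. The new $y_j$ sum to at most $(1+\zeta)nlk_0$. The claim follows from $(1+\zeta)/(1-3\zeta)\le1+6\zeta$. ∎

## Appendix B: Proof of Claim 2

We omit $S$ from the notation.

(i) The derivative of $\mathbb E\operatorname{rk}(X_x)$ is
$$\sum_j\mathbb P\big(j\notin\operatorname{cl}(X_x\setminus\{j\})\big)=\frac1{1-x}\sum_j\mathbb P(j\notin\operatorname{cl}(X_x)).$$
Integrate over $[0,1]$.

For (ii) and (iii), condition on $(X_{x'})_{x'\le x}$. Each $j\notin X_x$ then joins $X_{x+\gamma}$ independently, with probability at least $\gamma$.

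(ii) Scan the elements of $Y$. Call an element *open* if it lies outside the closure of $X_x$ together with the previously scanned elements that joined. Every element of $Y\setminus\operatorname{cl}(X_{x+\gamma})$ is open. An open element joins with probability at least $\gamma$, and then raises the rank. The total rise is at most $\operatorname{rk}(X_x\cup Y)-\operatorname{rk}(X_x)$, which proves (ii).

(iii) Put $Y=\operatorname{cl}(X_x)$. For $|Z|\le\varepsilon k$, put $F_Z=\operatorname{cl}((X_{x+\gamma}\cap Y)\setminus Z)$. Since $X_x\setminus Z\subseteq F_Z\subseteq Y$, the set $F_Z$ is the closure of $X_x\setminus Z$ and at most $\varepsilon k$ further elements.

Hence $Y\setminus(F_Z\cup Z)$ belongs to a family, determined by $X_x$, of at most
$$N_*=\Big(\sum_{i\le\varepsilon k}\binom ki\Big)^2=e^{o(k)}$$
sets. It is also disjoint from $X_{x+\gamma}$. The probability that some member of the family of size at least $a$ avoids $X_{x+\gamma}$ is at most $N_*e^{-\gamma a}$. So the expectation in (iii) is at most $\varepsilon k+(1+\ln N_*)/\gamma=o(k)$. ∎

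## Appendix C: Proof of Claim 3

For a function $F$ on a finite product probability space and a set $I$ of coordinates, write
$$F^{=I}(z)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[F\mid z_{I'}].$$
These are the orthogonal components of $F$. Its total influence is $\sum_i\mathbb E\operatorname{Var}_iF$. We use Bourgain's theorem [16] in the form given in [17, Theorem 10.47].

> For all $I_0,\xi>0$ there are $r_0$ and $C_2$ with the following property. If $F$ is $\{0,1\}$-valued with total influence at most $I_0$, then each point $z$ can be assigned a family $\mathcal F_z$ of at most $C_2$ coordinate sets, each of size at most $r_0$, so that $\mathbb E\sum_{I\notin\mathcal F_z}F^{=I}(z)^2\le\xi/2$.

Since $|F^{=I}|\le2^{|I|}$, there is consequently $\delta_0=\delta_0(I_0,\xi)\in(0,1)$ for which the following holds.

$(*)$ *If, for such an $F$, a family $\mathcal I$ satisfies $\sum_{I\in\mathcal I}\mathbb E(F^{=I})^2\ge\xi$, then with probability at least $\delta_0$ some $I\in\mathcal I$ with $|I|\le r_0$ has $|F^{=I}(z)|\ge\delta_0$.*

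Take $I_0=4/\min(\eta,\gamma)$. Put $\delta_1=2^{-r_0-1}\delta_0$, $\delta_2=\gamma^{r_0}\delta_1$ and $h=\delta_2/8$. For a fixed family $J$ and $v\in[0,1]$, define
$$a_J(v)=\mathbb EF(J\cup\mathcal G_{1-2\eta+v\eta},X_{x'+v\gamma}),\qquad a(J)=\int_0^1a_J(v)\,dv.$$
The function $a_J(v)$ is smooth in $v$, takes values in $[0,1]$, and is nondecreasing in both $J$ and $v$.

Suppose $J$ violates (6). We show that, with probability at least $\delta_0$, a fresh copy of $\mathcal G_1$ contains a family $J'$ with
$$|J'|\le r_0,\qquad a(J\cup J')\ge a(J)+\delta_2^2/16. \tag{17}$$

**Choice of $v$.** We have $\int_0^1a_J'(v)\,dv\le1$ and $\int_0^{1-h}(a_J(v+h)-a_J(v))\,dv\le h$. By Markov's inequality, some $v\in[0,1-h]$ satisfies
$$a_J'(v)\le4,\qquad a_J(v+h)-a_J(v)\le4h. \tag{18}$$
Put $\tau=1-2\eta+v\eta$ and $X=X_{x'+v\gamma}$.

**The product space.** Split each possible batch, regarded as a subset of $[k]$, into many types with small Poisson rates $\tau\mu_i$. Regard $G=F(J\cup\mathcal G_\tau,X)$ as a function of independent bits. There is a *batch bit* recording the presence of each type, and an *$X$-bit* for each element of $[k]$. Make the splitting so fine that each batch bit equals one with probability $p_i=1-e^{-\tau\mu_i}\le\delta_1/r_0$.

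The batch bits have total influence
$$\sum_ip_i(1-p_i)\,\mathbb P(i\text{ is pivotal})\le\sum_i\mu_i(1-p_i)\,\mathbb P(i\text{ is pivotal})=\partial_\tau\mathbb EG.$$
Likewise, the total influence of the $X$-bits is at most the derivative of $\mathbb EG$ in the density of $X$. By (18), $G$ has total influence at most $I_0$.

Since $J$ violates (6), monotonicity shows that two independent copies of $\mathcal G_\tau$, with the same $X$, give $G=1$ and $G=0$ respectively with probability greater than $\xi$. This probability equals $\mathbb E\operatorname{Var}(G\mid X)$, which is the sum of $\mathbb E(G^{=I})^2$ over the sets $I$ that contain a batch bit.

By $(*)$, with probability at least $\delta_0$ the sample $z$ admits such a set $I$ with $|I|\le r_0$ and $|G^{=I}(z)|\ge\delta_0$.

**Extracting $J'$.** For $I'\subseteq I$, let $I'_X$ be the set of its $X$-bits. Because $I$ contains a batch bit,
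$$G^{=I}(z)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\big(\mathbb E[G\mid z_{I'}]-\mathbb E[G\mid z_{I'_X}]\big).$$
For some $I'$, the difference in parentheses has absolute value at least $2\delta_1$. Let $J'$ contain one sampled batch for each batch bit of $I'$ that equals one, and put $G^+=F(J\cup J'\cup\mathcal G_\tau,X)$ with $J'$ now fixed.

Dropping the conditioning on the zero batch bits of $I'$ changes the conditional expectation by at most $r_0\max_ip_i\le\delta_1$. It turns $\mathbb E[G\mid z_{I'}]$ into $\mathbb E[G^+\mid z_{I'_X}]$. Since $G^+\ge G$, it follows that
$$\mathbb E[G^+-G\mid z_{I'_X}]\ge\delta_1.$$
The pattern $z_{I'_X}$ has probability at least $\gamma^{r_0}$, and $G^+\ge G$ on all other patterns. Hence $a_{J\cup J'}(v)\ge a_J(v)+\delta_2$.

By (18) and monotonicity, $a_{J\cup J'}\ge a_J+\delta_2/2$ throughout $[v,v+h]$. This proves (17), because $\mathcal G_\tau$ can be realized inside $\mathcal G_1$.

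**Iteration.** Write $\mathcal G_K$ as the union of $K$ independent copies of $\mathcal G_1$. Start with $J=\emptyset$ and inspect the copies in turn. While $J$ violates (6), add a family $J'$ satisfying (17) whenever the current copy contains one.

Since $0\le a(J)\le1$, there are at most $16/\delta_2^2$ additions, so we may take $r=\lceil16r_0/\delta_2^2\rceil$. Each inspection succeeds with conditional probability at least $\delta_0$. Choose $K$ so that a Binomial$(K,\delta_0)$ variable exceeds $16/\delta_2^2$ with probability at least $1-\xi$. With at least that probability, the procedure ends at a booster. ∎
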